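# A Short Proof of the Bahadur Representation for Geometric Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and De Gooijer (2004) obtained an almost sure Bahadur representation for the kernel estimator of a geometric conditional quantile, at a fixed covariate value and for a response of dimension at least two. We give a short proof of their theorem from Taylor's formula, Bernstein's inequality and convexity. The proof needs no discretization, no preliminary consistency result and no estimating equation for the sample quantile. It assumes an $L_1$ Hölder condition on the joint density, a locally bounded conditional density, and the same kernels as the original theorem. It covers a wider range of bandwidths and gives a smaller remainder bound for bivariate responses.

**AMS subject classification:** 62G20, 62G05.

**Key words and phrases:** Bahadur representation; Bernstein's inequality; convexity; geometric conditional quantile; kernel estimator.

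## 1 Introduction

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of a pair $(X,Y)$, with covariate $X\in\mathbb R^s$ and response $Y\in\mathbb R^d$, $d\ge2$. One way to describe the effect of $X$ on the central and outer parts of the distribution of $Y$ is through conditional versions of the geometric quantiles of Chaudhuri (1996). Fix $x\in\mathbb R^s$ and $u\in\mathbb R^d$ with $\|u\|<1$, and put $\Phi(u,z)=\|z\|+\langle u,z\rangle$. The $u$-th geometric conditional quantile and its kernel estimator are

$$
Q(u|x)=\arg\min_{\theta\in\mathbb R^d}\mathbb E\{\Phi(u,Y-\theta)-\Phi(u,Y)\mid X=x\},
$$

$$
\hat Q_n(u|x)=\arg\min_{\theta\in\mathbb R^d}\sum_{i=1}^n w_{n,i}\,\Phi(u,Y_i-\theta),
\qquad
w_{n,i}=\frac{K_{h_n}(x-X_i)}{\sum_{j=1}^nK_{h_n}(x-X_j)} .
$$

Here $K$ is a kernel, $h_n>0$ is a non-random bandwidth, and $K_h(\cdot)=h^{-s}K(\cdot/h)$.

Cheng and De Gooijer (2004, Theorem 2.1) showed that $\hat Q_n(u|x)-Q(u|x)$ is a weighted average of bounded terms plus a remainder with an explicit almost sure rate. Their proof follows Chaudhuri (1992, 1996) and has nine lemmas. It first bounds the estimator and derives an approximate estimating equation. It then transfers that equation to a fine grid and controls the number of observations near each grid point. A preliminary convergence rate follows, after which a second concentration argument is carried out on the grid. Several estimates are imported from Chaudhuri (1992).

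Among related results, Niemiro (1992) gave almost sure representations for convex $M$-estimators, and Koltchinskii (1994) studied the remainder for unconditional geometric quantiles. Chowdhury and Chaudhuri (2019) treated conditional quantiles of functional responses. They assume bounded inverse second moments, which excludes, for example, a bivariate normal response.

Our proof rests on one observation. Truncate the derivative of $z\mapsto z/\|z\|$ at the scale of the estimation error. The error of linearization is then dominated, over a whole ball of parameter values, by a single bounded function of the observation. Uniform control therefore needs no grid. Apart from the denominator of the weights, only three kernel averages have to be estimated. One application of the subgradient inequality then bounds the remainder, with no prior information about the estimator.

The ingredients have well-known precedents. Pointwise Taylor bounds for the norm and its gradient are standard for spatial medians; see Möttönen, Nordhausen and Oja (2010) and Feng (2026, Lemma 2.2). Möttönen et al. and Romon (2022) combine such bounds with convexity to obtain expansions in probability in the unconditional case, and their methods are the closest to ours. The use of convexity to avoid a separate consistency proof is explained by Hjort and Pollard (1993). Our last step is a gradient version of their Lemma 2, and it tests the gradient at a nearby point in the manner of Minty (1962). What we contribute is the combination of these devices with the truncation, which gives the full almost sure rates for kernel weights.

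Section 2 states the result and Section 3 summarizes. The proof is in the Appendix. We write $f(x,y)$ for the joint density, $g(x)=\int f(x,y)\,dy$ and $f(y|x)=f(x,y)/g(x)$. Expectation under $f(\cdot|x)$ is denoted by $\mathbb E_x$. For $z\ne0$ let

$$
U(z)=\frac z{\|z\|},\qquad P(z)=\frac{I_d-U(z)U(z)^T}{\|z\|},
$$

and set $U(0)=0$, $P(0)=0$. Thus $P$ is the Jacobian of $U$ away from the origin. Vectors carry the Euclidean norm and matrices the operator norm. Finally, $Z=Y-Q(u|x)$ and $Z_i=Y_i-Q(u|x)$.

## 2 Main Result

We work under four conditions.

CONDITION 1. *For some $\lambda_1>0$, $\int|f(x+z,y)-f(x,y)|\,dy=O(\|z\|^{\lambda_1})$ as $z\to0$.*

CONDITION 2. *$0<g(x)<\infty$, and $f(\cdot|x)$ is bounded on bounded sets.*

CONDITION 3. *For some $r,c_1,c_2>0$, $\;c_1\mathbb I_{(\|t\|\le r)}\le K(t)\le c_2\mathbb I_{(\|t\|\le r)}$ for all $t\in\mathbb R^s$.*

CONDITION 4. *$h_n\to0$ and $nh_n^s/\log n\to\infty$.*

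The rates are expressed through

$$
\delta_n=\Big(\frac{\log n}{nh_n^s}+h_n^{\lambda_1}\Big)^{1/2},
\qquad
\omega_n=\begin{cases}\delta_n^2,& d\ge3,\\ \delta_n^2\log(1/\delta_n),& d=2.\end{cases}
$$

By Condition 4, $\delta_n\to0$. Hence $\omega_n=o(\delta_n)$, and $\delta_n^2\le\omega_n$ for large $n$.

**Theorem 2.1.** *Let $d\ge2$ and assume Conditions 1 to 4. Then $D_1=\mathbb E_xP(Z)$ is finite and positive definite, and with probability one*

$$
\hat Q_n(u|x)-Q(u|x)=D_1^{-1}\sum_{i=1}^nw_{n,i}\big(U(Y_i-Q(u|x))+u\big)+R_n,
\qquad R_n=O(\omega_n).
$$

Suppose that $nh_n^s\sim n^\gamma$ with $0<\gamma\le\lambda_1/(s+\lambda_1)$. Then Condition 4 holds, and $h_n^{\lambda_1}=O(n^{-(1-\gamma)\lambda_1/s})=O(n^{-\gamma})$. So $\delta_n^2=O(\log n/(nh_n^s))$ and $\log(1/\delta_n)=O(\log n)$, which gives the following.

**Corollary 2.2.** *Assume Conditions 1 to 3, and let $nh_n^s\sim n^\gamma$ with $0<\gamma\le\lambda_1/(s+\lambda_1)$. With probability one, $R_n=O(\log n/(nh_n^s))$ if $d\ge3$, while for $d=2$*

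$$
R_n=O\Big(\frac{(\log n)^2}{nh_n^s}\Big)=o\Big(\Big(\frac{\log n}{nh_n^s}\Big)^w\Big)\quad\text{for every }0<w<1 .
$$

Corollary 2.2 contains Theorem 2.1 of Cheng and De Gooijer (2004). Conditions 1 to 3 are among their assumptions. They also impose continuity conditions and a weighted Hölder condition with exponent $\lambda_2$, which we do not need. With $\lambda=\min(\lambda_1,\lambda_2)$, their bandwidths satisfy $nh_n^s\sim n^\gamma$ with

$$
0<\gamma<\frac{d\lambda}{(d+1)s+d\lambda}<\frac{\lambda}{s+\lambda}\le\frac{\lambda_1}{s+\lambda_1}.
$$

Both criteria in Section 1 are continuous and tend to infinity with $\|\theta\|$, because $\|u\|<1$. Minimizers therefore exist, and the proof applies to any choice of them. The proof of Lemma A.2 also shows that, almost surely, the weights are well defined for all large $n$.

## 3 Summary

Under Conditions 1 to 4, the almost sure Bahadur representation follows from one estimate for kernel averages, one truncated Taylor bound and one subgradient inequality. The same argument serves for every $d\ge2$. The two rates differ only because $\int_\rho^1t^{d-3}dt$ stays bounded as $\rho\to0$ when $d\ge3$, and grows logarithmically when $d=2$.

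## Appendix A: Proof of the Main Result

### A.1 Some lemmas

Below, $n$ is large, and $C$ is a positive non-random constant that does not depend on $n$ and may change from line to line. The constants in almost sure $O(\cdot)$ bounds are also non-random, although the index from which such a bound holds may be random.

We quote only the classical inequality of Bernstein; see Serfling (1980).

**Fact A.1.** *Let $\xi_1,\ldots,\xi_n$ be i.i.d. real random variables with $|\xi_1-\mathbb E\xi_1|\le B$ and $\operatorname{Var}\xi_1\le V$. For $a>0$,*

$$
\mathbb P\Big\{\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi_1\Big|>a\Big\}\le2\exp\Big\{-\frac{na^2}{2V+2Ba/3}\Big\}.
$$

Conditions 1 to 4 are in force throughout. The first lemma is the only place where the sampling and the kernel enter.

**Lemma A.2.** *Let $\varphi_n$ be uniformly bounded, non-random Borel functions on $\mathbb R^d$, whose values are scalars, vectors or matrices of a fixed size. Put $\sigma_n^2=\mathbb E_x\|\varphi_n(Z)\|^2$. Then, almost surely,*

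$$
\sum_{i=1}^nw_{n,i}\varphi_n(Z_i)=\mathbb E_x\varphi_n(Z)+O(\delta_n\sigma_n+\delta_n^2).
$$

*Proof.* By taking coordinates and rescaling, we may assume that $\varphi_n$ is real and $|\varphi_n|\le1$. Let $v_i=K_{h_n}(x-X_i)/(g(x)\int K)$, so that $0\le v_i\le Ch_n^{-s}$. A change of variables and Conditions 1 and 3 give, uniformly over Borel functions $\psi$ with $|\psi|\le1$,

$$
\mathbb E[v_1\psi(Z_1)]-\mathbb E_x\psi(Z)
=\frac{\iint K(t)\,\psi(y-Q(u|x))\,[f(x-h_nt,y)-f(x,y)]\,dy\,dt}{g(x)\int K}
=O(h_n^{\lambda_1}).
$$

Put $\xi_i=v_i\varphi_n(Z_i)$ and $\tau_n=\sigma_n+\delta_n$. Since $h_n^{\lambda_1}\le\delta_n^2$, the choices $\psi=\varphi_n$ and $\psi=\varphi_n^2$ yield

$$
\mathbb E\xi_1=\mathbb E_x\varphi_n(Z)+O(\delta_n^2),
\qquad
\mathbb E\xi_1^2\le Ch_n^{-s}\,\mathbb E[v_1\varphi_n^2(Z_1)]\le Ch_n^{-s}\tau_n^2 .
$$

Apply Fact A.1 with $B=Ch_n^{-s}$, $V=Ch_n^{-s}\tau_n^2$ and $a=A\delta_n\tau_n$, where $A\ge1$. As $a\le A\tau_n^2$, the resulting probability is at most

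$$
2\exp\{-A\,nh_n^s\delta_n^2/C\}\le2n^{-A/C},
$$

with $C$ independent of $A$. This is summable for large $A$. By the Borel–Cantelli lemma,

$$
\frac1n\sum_{i=1}^nv_i\varphi_n(Z_i)=\mathbb E_x\varphi_n(Z)+O(\delta_n\tau_n)\quad\text{a.s.}\tag{A.1}
$$

The case $\varphi_n\equiv1$ reads $n^{-1}\sum_iv_i=1+O(\delta_n)$. Dividing (A.1) by this and using $|\mathbb E_x\varphi_n(Z)|\le\sigma_n$ proves the lemma. □

We next linearize the score

$$
S_n(\theta)=\sum_{i=1}^nw_{n,i}\big(U(Z_i-\theta)+u\big).
$$

By Condition 2, the conditional density of $Z$ is bounded on the unit ball. Since $\|P(z)\|=1/\|z\|$ is integrable on that ball for $d\ge2$, the matrix $D_1$ is finite.

**Lemma A.3.** *For every constant $M>0$, almost surely,*

$$
\sup_{\|\theta\|\le M\delta_n}\|S_n(\theta)-S_n(0)+D_1\theta\|=O(\omega_n).
$$

*Proof.* Let $\rho=2M\delta_n$, which is less than one for large $n$. Define

$$
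P_\rho(z)=P(z)\,\mathbb I_{(\|z\|>\rho)},\qquad b_\rho(z)=\frac{\rho^2}{\max(\rho^2,\|z\|^2)} .
$$

For all $z\in\mathbb R^d$ and all $\|\theta\|\le\rho/2$,

$$
\|U(z-\theta)-U(z)+P_\rho(z)\theta\|\le C\,b_\rho(z).\tag{A.2}
$$

Indeed, if $\|z\|\le\rho$, the left side is at most $2$ and $b_\rho(z)=1$. If $\|z\|>\rho$, the segment from $z$ to $z-\theta$ stays at distance at least $\|z\|/2$ from the origin. Away from the origin the second derivatives of $U$ are continuous and homogeneous of degree $-2$. Taylor's formula therefore bounds the left side by $C\|\theta\|^2/\|z\|^2$, which proves (A.2).

Averaging (A.2) with the weights $w_{n,i}$ gives

$$
\sup_{\|\theta\|\le\rho/2}\|S_n(\theta)-S_n(0)+D_1\theta\|
\le C\sum_{i=1}^nw_{n,i}b_\rho(Z_i)+\Big\|\sum_{i=1}^nw_{n,i}\,\rho P_\rho(Z_i)-\rho D_1\Big\| .\tag{A.3}
$$

The right side does not involve $\theta$. In polar coordinates,

$$
\mathbb E_xb_\rho(Z)\le C\rho^d+C\rho^2\int_\rho^1t^{d-3}\,dt+\rho^2=O(\omega_n),
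$$

$$
\|\mathbb E_x[\rho P_\rho(Z)]-\rho D_1\|\le C\rho\int_0^\rho t^{d-2}\,dt\le C\rho^d=O(\omega_n).
$$

Both $\varphi_n=b_\rho$ and $\varphi_n=\rho P_\rho$ satisfy $\|\varphi_n\|^2\le b_\rho\le1$, so $\sigma_n^2=O(\omega_n)$ in both cases. By Lemma A.2, each weighted average in (A.3) differs from the corresponding $\mathbb E_x\varphi_n(Z)$ by $O(\delta_n\omega_n^{1/2}+\delta_n^2)=O(\omega_n)$ almost surely. Hence the right side of (A.3) is $O(\omega_n)$. □

### A.2 Proof of Theorem 2.1

*Proof.* For a unit vector $e$, the quantity $e^TP(z)e=(1-\langle e,U(z)\rangle^2)/\|z\|$ is positive off the line $\mathbb Re$, which is a Lebesgue null set. So the smallest eigenvalue $\kappa$ of the symmetric matrix $D_1$ is positive.

The map $\theta\mapsto\Phi(u,Z-\theta)$ is Lipschitz with constant $2$, and its gradient at $0$ is $-(U(Z)+u)$ whenever $Z\ne0$. By dominated convergence, the population criterion can be differentiated under the expectation at its minimizer. This gives $\mathbb E_x[U(Z)+u]=0$. Lemma A.2 with $\varphi_n=U+u$ then provides a constant $M$ such that, almost surely for large $n$,

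$$
T_n:=D_1^{-1}S_n(0)\quad\text{satisfies}\quad\|T_n\|\le M\delta_n .
$$

By Lemma A.3,

$$
\varepsilon_n:=\sup_{\|\theta\|\le(M+1)\delta_n}\|S_n(\theta)-S_n(0)+D_1\theta\|=O(\omega_n)\quad\text{a.s.}
$$

The rest of the argument is deterministic. Put $\hat\theta_n=\hat Q_n(u|x)-Q(u|x)$, so that $R_n=\hat\theta_n-T_n$. The point $\hat\theta_n$ minimizes $L_n(\theta)=\sum_iw_{n,i}\Phi(u,Z_i-\theta)$. The inequality $\|z'\|-\|z\|\ge\langle U(z),z'-z\rangle$ holds for all $z$ and $z'$, including $z=0$. It implies

$$
\langle S_n(\theta),\hat\theta_n-\theta\rangle\ge L_n(\theta)-L_n(\hat\theta_n)\ge0\qquad\text{for every }\theta\in\mathbb R^d.\tag{A.4}
$$

If $R_n\ne0$, take

$$
e=\frac{R_n}{\|R_n\|},\qquad t=\min\big(\tfrac12\|R_n\|,\delta_n\big),\qquad\theta=T_n+te .
$$

Then $\hat\theta_n-\theta$ is a positive multiple of $e$. Moreover, $\|\theta\|\le(M+1)\delta_n$ and $S_n(0)-D_1\theta=-tD_1e$. Therefore (A.4) gives

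$$
0\le\langle S_n(\theta),e\rangle\le-t\,e^TD_1e+\varepsilon_n\le-\kappa t+\varepsilon_n .
$$

Thus $\min(\tfrac12\|R_n\|,\delta_n)\le\varepsilon_n/\kappa$, and this also holds when $R_n=0$. Since $\varepsilon_n=o(\delta_n)$, the minimum cannot equal $\delta_n$ for large $n$. Hence, almost surely for large $n$,

$$
\|R_n\|\le2\varepsilon_n/\kappa=O(\omega_n). \qquad\square
$$
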